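# Approximation Rates of the 2-Local Hamming Weight Preserving Ansatz Below the Overparameterization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational circuit needs about $2d$ parameters to reach every state of a $d$-dimensional space, and about $d^2$ to reach every unitary. Applications ask only for a prescribed accuracy. We determine, up to constant factors, how many parameters this takes for the nearest-neighbor BS ansatz of Yan et al. on the Hamming weight $k$ subspace of $n$ qubits, where $d=\binom nk$. For all $3\le k\le n-3$ and $1/d\le\epsilon\le1/2$, loss $\epsilon$ takes $\Theta(d\log(1/\epsilon)/\log d)$ parameters for arbitrary states and $\Theta(d^2\log(1/\epsilon)/\log d)$ for arbitrary unitaries. Every gate of the fixed layout is counted, and no ancillas are used. Any fixed accuracy is therefore attained with a vanishing fraction of the parameters required for overparameterization. We also find the error curve: from a polynomial number of parameters up to $d/2$, the worst-case state infidelity with $P$ parameters is $\exp(-\Theta(P\log P/d))$. Without the symmetry constraint, the method approximates every $n$-qubit state to fixed accuracy with $O(2^n/n)$ two-qubit gates, on a line and without ancillas. This gate count was previously obtained with exponentially many ancillas.

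**Index Terms:** Quantum Machine Learning, Hamming Weight Preserving Circuits, State Preparation, Overparameterization

## I. Introduction

Simulations of fermionic systems conserve particle number, so they take place in a subspace of fixed Hamming weight. Yan et al. [1] introduced a Hamming Weight Preserving (HWP) ansatz that is universal on this subspace. It consists of a single one-parameter gate, the BS gate, applied to neighboring qubits on a ring.

Universality does not determine the size of the circuit. For exact results, dimension counting demands at least $2d-2$ parameters for states and $d^2-1$ for unitaries. The same numbers govern the onset of overparameterization [2]. The unitary experiments in [1] show a sharp drop in the loss near $d^2$. The molecular experiments come close to chemical accuracy with fewer than $2d$ parameters, which the authors take as a sign of linear scaling in $d$.

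These observations leave a basic question. How small can the error of the BS ansatz be made *before* the threshold is reached? Its outputs then form a set of lower dimension than the set of targets. One might expect a constant fraction of the dimensions to be needed for constant accuracy, as is the case for linear subspaces.

We show that this expectation is wrong by a logarithmic factor, and by no more. Specifically, for $3\le k\le n/2$ we prove the following, with absolute constants throughout.

- With $P$ parameters, where $Ck^3n^{5/2}\le P\le d/2$, the worst-case state infidelity is $\exp(-\Theta(P\ln P/d))$ (Theorem 3).
- For $1/d\le\epsilon\le1/2$, loss $\epsilon$ takes $\Theta(d\ln(1/\epsilon)/\ln d)$ parameters for states (Corollary 8) and $\Theta(d^2\ln(1/\epsilon)/\ln d)$ for unitaries (Theorem 9).
- For states, the condition $k\ge3$ is necessary.

In particular, at any fixed positive fraction of the threshold, the worst-case loss already decays as a power of $d$.

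The layout of the ansatz is fixed, so all information about the target is carried by the angles. Each angle occurs in one gate, and yet it must supply $\Omega(\log d)$ useful bits on average. We achieve this with a coin-weighing matrix whose entries are parities of occupation numbers. Such parities can be evaluated by HWP gates on a line quickly enough that a constant fraction of all angles store data.

## II. Preliminary

### A. The BS Ansatz and Its Approximation Error

Let $\mathcal H_k$ be the span of the $n$-bit strings of Hamming weight $k$, and let $d=\binom nk$. We call the ones of a string *particles* and write $\hat n_a$ for the projector $|1\rangle\langle1|$ on qubit $a$.

For $g\in U(2)$, the *block gate* $g$ acts as $g$ on $\mathrm{span}(|01\rangle,|10\rangle)$ and fixes $|00\rangle$ and $|11\rangle$. The BS gate of [1] and its reverse are the block gates $e^{i\theta H_-}$ and $e^{i\theta H_+}$, where

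$$H_\pm=\frac12\Big(I+\frac{\sigma_x\pm\sigma_y}{\sqrt2}\Big),\qquad e^{i\theta H_\pm}=I+(e^{i\theta}-1)H_\pm. \tag{1}$$

**Definition 1 (BS ansatz).** A layer applies one gate to each of the $n$ bonds of the ring, in brickwork order. Layers of BS gates alternate with layers of reversed gates. Each gate has its own angle, so the $L$-layer ansatz $U(\theta)$ has $P=nL$ parameters.

**Definition 2 (Approximation error).** Fix an initial string $z_{\rm in}$ of weight $k$, such as the Hartree–Fock string. For a target state $\psi\in\mathcal H_k$ or a target unitary $\hat U$ on $\mathcal H_k$, the losses are

$$\mathcal L_{SA}=1-|\langle\psi|U(\theta)|z_{\rm in}\rangle|^2,\qquad \mathcal L_{UA}=1-\frac{|\mathrm{Tr}(\hat U^\dagger U(\theta))|^2}{d^2}.$$

Let $P_{SA}(\epsilon)$ and $P_{UA}(\epsilon)$ be the least $P=nL$ for which every target admits parameters with loss at most $\epsilon$.

The loss $\mathcal L_{UA}$ is the one used in [1]. Flipping all qubits exchanges $k$ with $n-k$ and $H_+$ with $H_-$, so we assume $3\le k\le n/2$ unless stated otherwise. Circuit identities are understood on $\mathcal H_k$ and up to a global phase.

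### B. Elementary Moves

A *stage* is a product of block gates on disjoint neighboring pairs of the line $1,\dots,n$. All our circuits consist of stages, so inverting them does not change their cost.

**Definition 3 (Moves).** A *move* is an operation of one of three types.

1. A *permutation move* permutes the qubits.
2. A *diagonal move* applies $e^{iQ}$, where $Q$ is a real polynomial of degree at most two in the $\hat n_a$.
3. A *register move* acts separately on disjoint sets of at least two qubits, called registers. On each register it applies a nearest-neighbor mesh of block gates that realizes a prescribed unitary on the one-particle subspace. On a two-qubit register the mesh is a single block gate.

A register move fixes every string in which all the registers are empty.

**Lemma 1.** *A stage takes $O(1)$ layers of the BS ansatz. A move takes $O(n)$ stages, and hence $O(n^2)$ parameters.*

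*Proof.* The two axes in (1) are perpendicular. By the Euler decomposition, three gates give any $g\in U(2)$ up to a scalar. Conjugation by $e^{i\pi H_+}$ sends $H_-$ to $I-H_-$, so

$$(e^{i\phi H_-}e^{i\pi H_+})^2=e^{i\phi}I$$

supplies the scalar. Place each of these seven gates in its own pair of layers and set unused angles to zero. Disjoint pairs are treated simultaneously.

Odd-even transposition sort implements any permutation in $n$ stages, since SWAP is the block gate $\sigma_x$.

When this network reverses the line, every two qubits are swapped exactly once [3]. Replacing the swap of $a$ and $b$ by $e^{i\phi}\sigma_x$ adds the phase $\phi(\hat n_a+\hat n_b-2\hat n_a\hat n_b)$. This produces the quadratic part of $Q$, after which we restore the order. Since $\sum_a\hat n_a=k$, the remaining linear part may be assumed to have coefficients summing to zero. It is then a combination of the differences $\hat n_a-\hat n_{a+1}$ and takes two stages.

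For a register move, first permute the registers into intervals. Any $q\times q$ unitary is a product of $O(q)$ stages of $2\times2$ unitaries on neighboring coordinates [4]. Apply these meshes in parallel and undo the permutation. ∎

Bai and Marvian [5] synthesize two-level rotations from HWP gates. We need such rotations with a cost expressed in $k$, and we also need a phase on a single string. The proof uses Barrington's commutator trick [6].

**Lemma 2.** *Each of the following takes $O(k^3)$ moves:*

*(a) an $SU(2)$ rotation between two strings of weight $k$ that fixes all other such strings;*

*(b) the operator $e^{i\phi|z\rangle\langle z|}$ for a string $z$ of weight $k$.*

*Proof.* Let $G$ be a product of $SU(2)$ block gates on disjoint pairs, and let $A$ be a set of other qubits. Write $\Lambda_A(G)$ for $G$ conditioned on all qubits of $A$ being occupied.

If $|A|=1$, diagonalize each block gate. This expresses $\Lambda_A(G)$ as a diagonal move conjugated by a register move.

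Every element of $SU(2)$ is a group commutator, because $e^{i\alpha\sigma_z}$ is the commutator of $e^{i\alpha\sigma_z/2}$ and $i\sigma_x$. Thus $G=G_1G_2G_1^{-1}G_2^{-1}$ with $G_1,G_2$ of the same form as $G$. If $A$ is split into halves $A_1,A_2$, then $\Lambda_A(G)$ is the commutator of $\Lambda_{A_1}(G_1)$ and $\Lambda_{A_2}(G_2)$. By recursion, $\Lambda_A(G)$ takes $O(|A|^2)$ moves.

(a) If the two strings share $k-1$ particles, let $A$ be their positions and let $G$ act on the two positions where the strings differ. In general, conjugate by at most $k-1$ signed transpositions of this kind, which carry one string along a shortest path to a neighbor of the other.

(b) Assume $z=1^k0^{n-k}$ and set $p_j=\hat n_1\cdots\hat n_j$, with $p_0=1$. On $\mathcal H_k$ we have $p_k=|z\rangle\langle z|$ and

$$p_j=p_{j-1}\lambda_j+\frac{k-j+1}{n-j+1}\,p_{j-1},\qquad \lambda_j=\hat n_j-\frac1{n-j+1}\sum_{a\ge j}\hat n_a.$$

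Hence $p_k$ is a constant plus a real combination of the $k$ operators $p_{j-1}\lambda_j$. The coefficients of $\lambda_j$ sum to zero, so $e^{i\alpha\lambda_j}$ is a product of two operators $G$ on the qubits $j,\dots,n$. Each $e^{i\alpha p_{j-1}\lambda_j}$ therefore takes $O(k^2)$ moves. ∎

## III. Related Works

The expressivity of HWP circuits has mostly been studied through their Lie algebras [1], [7], [8], and through exact synthesis. Farias et al. [9] prepare any state of $\mathcal H_k$ with $O(kd)$ gates and no ancillas. Luo and Li [10] reduce this to $O(d)$ gates with at most $n-3$ ancillas, and Li et al. [11] obtain $O(d)$ gates and logarithmic depth with $O(d)$ ancillas. These circuits use elementary gates that do not preserve the Hamming weight. Bai and Marvian [5] implement any unitary on $d$ basis states with $O(n^2d^2)$ HWP gates and one ancilla. No exact method can go below order $d$ or $d^2$.

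Less is known about approximation. Stergiou and Sawaya [12] observe numerically that approximating certain ground states in a symmetry sector takes fewer parameters than preparing them exactly. Funcke et al. [13] relate the error of a circuit with too few parameters to the volume of its image. Counting lower bounds go back to Knill [14], and at fixed accuracy they leave room for a logarithmic saving.

The closest result is due to Rosenthal [15], who approximates any $n$-qubit state to constant error with $O(2^n/n)$ gates from a finite set. His circuit uses exponentially many ancillas and wiring that depends on the target, so the choice of wires for a gate can carry $\Theta(n)$ bits. Neither resource is available in the BS ansatz.

*Remarks on Borrowed Techniques:* Irani et al. [16] flatten a vector with a random unitary and then approximate it by a phase state. Rosenthal [15] iterates this on the residual, in the manner of matching pursuit [17]. Our flattening uses random two-body phases, as in [18]. Lemma 4 adapts the detecting matrices of Lindström [19] and Cantor and Mills [20], in the Fourier form due to Bshouty [21]. Our contribution is to use such a matrix to extract many phases from each rotation angle, and to implement it at optimal cost in a fixed nearest-neighbor HWP layout, uniformly in $n$ and $k$.

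## IV. Methodology

### A. Theoretical Results for State Approximation

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for $3\le k\le n/2$ and $P=nL$ with $L\ge1$.*

*(1) If $P\ge Ck^3n^{5/2}$, then every target state satisfies*

$$\min_\theta\mathcal L_{SA}\le\exp\Big(-c\,\frac{P\ln\min\{P,d\}}d\Big).$$

*(2) If $P\le d/2$, then every target state outside a set of Haar measure at most $e^{-P}$ satisfies*

$$\min_\theta\mathcal L_{SA}\ge\exp\Big(-C\,\frac{P\ln P}d\Big).$$

We prove part (1) here and part (2) in Section IV-B. The first lemma shows that $8^\nu$ real numbers can set $\nu8^{\nu-1}$ phases to constant accuracy.

Let $\Gamma=\mathbb F_2^3$, let $\mathbf 1=(1,1,1)\in\Gamma$, and let $\Sigma=\Gamma\cup\{*\}$ be an alphabet of nine symbols. For $a,t\in\Gamma$, define

$$h_a(t)=(-1)^{a\cdot t},\qquad h_*(t)=\begin{cases}+1,&t=0,\\-1,&t\ne0.\end{cases}$$

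For words $x\in\Sigma^\nu$ and $t\in\Gamma^\nu$, put $h_x(t)=\prod_lh_{x_l}(t_l)$.

Let $X\subset\Sigma^\nu$ consist of the words that contain a star and have no $\mathbf 1$ to the left of their last star. Once the position of the last star is fixed, every other position has eight choices. Hence $|X|=\nu8^{\nu-1}$.

**Lemma 4.** *For every $\phi:X\to\mathbb R$ there are reals $(\alpha_t)_{t\in\Gamma^\nu}$ such that $\sum_t\alpha_th_x(t)$ lies within $\pi/4$ of $\phi(x)$ modulo $2\pi$ for all $x\in X$.*

*Proof.* For $a\in\Gamma^\nu$, let $|a|$ be the number of occurrences of $\mathbf 1$. Let $a^{(s)}$ be the word obtained by replacing the first $s$ of them with stars. Each word of $X$ equals $a^{(s)}$ for exactly one pair $(a,s)$ with $1\le s\le|a|$.

The Walsh transform is invertible, so the numbers $\tau_a=\sum_t\alpha_th_a(t)$, for $a\in\Gamma^\nu$, can be chosen freely. For one symbol,

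$$h_*=\frac14\sum_{a\in\Gamma}h_a-h_0,$$

in which $h_{\mathbf 1}$ has coefficient $1/4$. Expanding the $s$ stars gives

$$\sum_t\alpha_th_{a^{(s)}}(t)=4^{-s}\tau_a+\big(\text{a linear combination of }\tau_{a'}\text{ with }|a'|<|a|\big). \tag{2}$$

Choose the $\tau_a$ in order of increasing $|a|$, in the form

$$\tau_a=2\pi\sum_{r=1}^{|a|}c_r4^{r-1},\qquad c_r\in\{0,1,2,3\}.$$

Modulo $2\pi$, the number $4^{-s}\tau_a$ equals $\frac\pi2c_s$ plus a term that depends only on $c_1,\dots,c_{s-1}$. We can therefore choose $c_1,c_2,\dots$ in turn, using $c_s$ to bring (2) within $\pi/4$ of $\phi(a^{(s)})$. ∎

We next place these words inside $\mathcal H_k$. Assume $n\ge36$ and set

$$w=\Big\lfloor\frac n{12}\Big\rfloor,\quad m=\min\Big\{k-2,\Big\lfloor\frac n{36}\Big\rfloor\Big\},\quad b=\Big\lfloor\log_9\frac n{4m}\Big\rfloor,\quad \nu_{\max}=mb.$$

Here $m\ge k/36$. Also $n/(4m)\ge\max\{9,n/(4k)\}$, so $b\ge1$ and $b=\Omega(\ln(en/k))$. Since $\ln d\le k\ln(en/k)$,

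$$\nu_{\max}\ge k/36,\qquad \nu_{\max}=\Omega(\ln d). \tag{3}$$

Fix $1\le\nu\le\nu_{\max}$. We use the following registers, each of which stores its value in the position of one particle.

- A register of $2w$ qubits stores $(u,\beta)\in\{1,\dots,w\}\times\{0,1\}$.
- A register of $w$ qubits stores $v\in\{1,\dots,w\}$.
- At most $m$ registers store $x\in\Sigma^\nu$. Each holds some number $b'\le b$ of symbols on $9^{b'}$ qubits.

They occupy at most $3w+m9^b\le n/2$ qubits and hold at most $m+2\le k$ particles. The other qubits form the *reservoir*, and the remaining particles are kept at fixed positions there.

Let $\mathcal B$ be the resulting set of weight-$k$ strings $(u,\beta,v,x)$, and fix $z_0\in\mathcal B$. Let $\mathcal Z\subset\mathcal B$ be the subset with $\beta=0$ and $x\in X$. Its size is

$$M=w^2\nu8^{\nu-1}. \tag{4}$$

The reservoir has at least $k$ qubits, so we can also fix a string $z_{\rm res}$ whose $k$ particles all lie in the reservoir.

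Call a circuit *internal* if it consists of diagonal moves and of register moves on these registers. An internal circuit preserves $\mathrm{span}\,\mathcal B$ and has $|z_{\rm res}\rangle$ as an eigenvector. On $\mathrm{span}\,\mathcal B$, one register move applies an arbitrary unitary to each register. One diagonal move applies any phase that is a sum of functions of two registers, since the indicator of a pair of values is a product of two occupation numbers.

**Lemma 5.** *For every $\phi:\mathcal Z\to\mathbb R$, an internal circuit of $O(8^\nu)$ moves maps $|z_0\rangle$ to*

$$\frac1{\sqrt M}\sum_{z\in\mathcal Z}e^{i\tilde\phi(z)}|z\rangle,\qquad\text{where }|\tilde\phi(z)-\phi(z)|\le\pi/4.$$

*Proof.* We first prepare the uniform superposition over $\mathcal Z$.

Any unitary on two symbols takes $O(1)$ moves. If the symbols share a register, one move suffices. Otherwise, Givens elimination writes the $81\times81$ matrix as a bounded product of two-level unitaries between words that differ in one symbol. Each factor acts on one symbol conditioned on the other, so it is a diagonal move conjugated by a register move.

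The uniform superposition over $X$ has Schmidt rank at most two across each cut between consecutive symbols. The two terms correspond to the last star lying to the left or to the right of the cut. The reduced state of the first two symbols thus has rank at most two, and a unitary on these symbols resets the first one to its value in $z_0$. The later cuts are unaffected, so we can repeat this along the word. Reversing the procedure prepares the state in $O(\nu)$ moves, as in [22]. One more move prepares uniform $u$ and $v$ with $\beta=0$.

Now apply Lemma 4 separately for each $(u,v)$ to obtain reals $\alpha_t(u,v)$. For each $t\in\Gamma^\nu$, perform three operations.

1. Flip $\beta$ if $h_x(t)=-1$. This is the diagonal move $\prod_lh_{x_l}(t_l)^\beta$ conjugated by a Hadamard transform on $\beta$, which is a register move.
2. Apply the diagonal move $\exp\big(i(-1)^\beta\alpha_t(u,v)\big)$.
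3. Repeat the first operation.

These seven moves multiply $|u,0,v,x\rangle$ by $\exp\big(i\alpha_t(u,v)h_x(t)\big)$. The product over $t$ gives the required phase. ∎

The second operation loads $w^2=\Omega(n^2)$ independent angles with $O(n^2)$ gates. This is why the fixed nearest-neighbor layout costs only a constant factor.

**Lemma 6.** *For every vector $r\in\mathrm{span}\,\mathcal B$, some internal circuit $V$ of $O(8^\nu)$ moves satisfies*

$$|\langle z_0|V|r\rangle|^2\ge\frac M{4|\mathcal B|}\|r\|^2.$$

*Proof.* Let $F$ apply the Fourier transform to each register. All its entries on $\mathrm{span}\,\mathcal B$ have modulus $|\mathcal B|^{-1/2}$. Let $D$ be a diagonal move with an independent uniform phase for every pair of registers and every pair of their values. Write $D_y$ for its entry at $y\in\mathcal B$.

We have $\mathbb E\,D_y\overline{D_{y'}}=\delta_{yy'}$. Moreover, $\mathbb E\,D_{y_1}D_{y_2}\overline{D_{y_3}D_{y_4}}=0$ unless $\{y_1,y_2\}=\{y_3,y_4\}$ as multisets. Indeed, if $y_3\notin\{y_1,y_2\}$, then some pair of registers distinguishes $y_3$ from both $y_1$ and $y_2$, and the corresponding phase averages to zero. Otherwise two factors cancel and the second-moment identity applies.

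Put $Y_z=\langle z|FD|r\rangle$ and $\sigma^2=\|r\|^2/|\mathcal B|$. The identities above give $\mathbb E|Y_z|^2=\sigma^2$ and $\mathbb E|Y_z|^4\le2\sigma^4$. By Hölder's inequality, $\mathbb E|Y_z|\ge\sigma/\sqrt2$. Fix $D$ with

$$\sum_{z\in\mathcal Z}|Y_z|\ge M\sigma/\sqrt2.$$

Let $V_0$ be the circuit of Lemma 5 for $\phi(z)=\arg Y_z$, and let $V=V_0^\dagger FD$. Then

$$|\langle z_0|V|r\rangle|\ge\frac{\cos(\pi/4)}{\sqrt M}\sum_{z\in\mathcal Z}|Y_z|\ge\frac{\sqrt M\,\sigma}2.\qquad∎$$

The set $\mathcal B$ may be a very small part of the subspace. This causes no loss, because the factor $|\mathcal B|$ cancels when we average over the placement of the registers.

**Lemma 7.** *For a unit vector $\psi\in\mathcal H_k$, put $\delta(\psi)=1-|\langle z_{\rm res}|\psi\rangle|^2$. Some circuit $S$ of $O(8^\nu+k^3)$ moves satisfies*

$$\delta(S\psi)\le\Big(1-\frac M{4d}\Big)\delta(\psi).$$

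*Proof.* Let $r$ be $\psi$ with its $z_{\rm res}$ entry set to zero, so that $\|r\|^2=\delta(\psi)$. Let $\Pi$ project onto $\mathrm{span}\,\mathcal B$. A uniformly random qubit permutation $R$ sends each weight-$k$ string into $\mathcal B$ with probability $|\mathcal B|/d$. Fix $R$ with

$$\|\Pi Rr\|^2\ge\delta(\psi)\,|\mathcal B|/d.$$

Apply $R$ to $\psi$. If $Rz_{\rm res}\ne z_{\rm res}$, exchange these two strings, up to a sign, by Lemma 2(a). The resulting vector $\psi'$ has $\delta(\psi')=\delta(\psi)$. It agrees with $Rr$ on $\mathcal B\setminus\{Rz_{\rm res}\}$, and $Rr$ vanishes at $Rz_{\rm res}$. Hence $\|\Pi\psi'\|\ge\|\Pi Rr\|$.

Apply the circuit $V$ of Lemma 6 for $\Pi\psi'$. Since $V$ is internal, it commutes with $\Pi$ and preserves the modulus of the $z_{\rm res}$ entry. The $z_0$ entry now has squared modulus at least $M\delta(\psi)/(4d)$. A final $SU(2)$ rotation between $z_0$ and $z_{\rm res}$ transfers all of this weight to $z_{\rm res}$. ∎

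*Proof of Theorem 3(1).* If $n<36$, then $d-1$ rotations from Lemma 2(a) prepare any state exactly with $O(1)$ parameters, and it suffices to enlarge $C$. Assume $n\ge36$.

Let $\kappa=\max_{j\ge1}j^38^{-j/36}$, a finite constant greater than one. By Lemma 1, there is $C_1\ge1$ with the following property. Whenever $k^3\le\kappa8^\nu$, the circuit of Lemma 7 and one extra permutation use at most $C_1n^28^\nu$ parameters in total.

Suppose $P\ge8C_1k^3n^{5/2}$. Let $\nu$ be the largest integer at most $\nu_{\max}$ with $C_1n^28^\nu\le P$. Then $\nu\ge1$, and there are two cases.

- If $\nu=\nu_{\max}$, then (3) gives $k^3\le\kappa8^\nu$ and $\nu=\Omega(\ln d)$.
- Otherwise $8^\nu>P/(8C_1n^2)\ge k^3$. Since $P/n^2\ge P^{1/5}$, we get $\nu=\Omega(\ln P)$.

Starting from the target $\psi$, apply Lemma 7 a total of $T=\lfloor P/(C_1n^28^\nu)\rfloor$ times, and then permute $z_{\rm res}$ to $z_{\rm in}$. The inverse of this circuit uses at most $P$ parameters and has loss at most $e^{-TM/(4d)}$. By (4),

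$$\frac{TM}{4d}\ge\frac P{2C_1n^28^\nu}\cdot\frac{w^2\nu8^\nu}{32d}=\Omega\Big(\frac{\nu P}d\Big).$$

In both cases $\nu=\Omega(\ln\min\{P,d\})$. Any remaining angles are set to zero. ∎

### B. Theoretical Results for Optimality

The lower bound must also cover circuits whose best fidelity is exponentially small. We therefore use moments, which handle the whole range at once.

*Proof of Theorem 3(2).* By (1), the amplitude $f(\theta)=\langle\psi|U(\theta)|z_{\rm in}\rangle$ is a polynomial of degree at most one in each $e^{i\theta_a}$. For an integer $j\ge0$, the power $f^j$ has at most $(j+1)^P$ nonzero Fourier coefficients. The Cauchy–Schwarz inequality and Parseval's identity give

$$\max_\theta|f|^{2j}\le(j+1)^P\,\mathbb E_\theta|f|^{2j}.$$

For fixed $\theta$ and Haar-random $\psi$, we have $\mathbb E_\psi|f|^{2j}=\binom{j+d-1}j^{-1}$.

Fix $0<\epsilon<1$, and let $p$ be the measure of the targets with $\min_\theta\mathcal L_{SA}\le\epsilon$. Averaging over $\psi$ gives

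$$p\,q_j\le\epsilon^d(j+1)^P,\qquad q_j=\binom{j+d-1}j(1-\epsilon)^j\epsilon^d.$$

The $q_j$ form a negative binomial distribution with mean $\mu=d(1-\epsilon)/\epsilon$. By Markov's inequality, the indices $j\le2\mu$ carry at least half of its mass. Summing over them,

$$p/2\le\epsilon^d(2\mu+1)^{P+1}.$$

Put $y=d\ln(1/\epsilon)$. Since $d(1-\epsilon)\le y$, we have $2\mu+1\le(2y+1)/\epsilon$, and therefore

$$y\le\ln(2/p)+(P+1)\ln(2y+1)+\frac{P+1}d\,y.$$

Here $P+1\le2d/3$, because $P\le d/2$ and $d\ge20$. If $p\ge e^{-P}$, it follows that

$$y\le3(P+1)\big(1+\ln(2y+1)\big),$$

which implies $y=O(P\ln P)$. Thus $p<e^{-P}$ when $y=CP\ln P$ and $C$ is large enough. ∎

**Corollary 8.** *For $3\le k\le n-3$ and $1/d\le\epsilon\le1/2$,*

$$P_{SA}(\epsilon)=\Theta\Big(\frac{d\ln(1/\epsilon)}{\ln d}\Big).$$

*The upper bound holds for all $0<\epsilon\le1/2$.*

*Proof.* For $3\le k\le n/2$ we have

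$$k^3n^{5/2}=O(d/\ln d). \tag{5}$$

If $k\le6$, this follows from $d\ge\binom n3$ and $\ln d=O(\ln n)$. If $k\ge7$, it follows from $d\ge\binom n7$ and $k^3n^{5/2}\ln d\le n^{13/2}$.

Take $P$ to be a large constant times $d\ln(1/\epsilon)/\ln d$, rounded up to a multiple of $n$. By (5), Theorem 3(1) applies. Since $P\ge\sqrt d$, it gives loss at most $\epsilon$.

Conversely, suppose that $P$ parameters suffice. If $P\le d/2$, Theorem 3(2) gives $d\ln(1/\epsilon)\le CP\ln d$. If $P>d/2$, the claim follows from $\ln(1/\epsilon)\le\ln d$. ∎

The saving begins at exactly three particles. For $k\le2$, some site is at distance $\Omega(n)$ from every particle of $z_{\rm in}$, and a particle advances only $O(1)$ sites per layer. Any worst-case loss below one then requires $P=\Omega(n^2)=\Omega(d)$.

### C. Theoretical Results for Unitary Approximation

A unitary is a product of $d$ phases on its eigenvectors. Approximating these factors independently would let $d$ errors accumulate. We instead correct the current error at every step, for which a rough approximation of one eigenvector is enough.

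**Theorem 9.** *For $3\le k\le n-3$ and $1/d\le\epsilon\le1/2$,*

$$P_{UA}(\epsilon)=\Theta\Big(\frac{d^2\ln(1/\epsilon)}{\ln d}\Big).$$

*The upper bound holds for all $0<\epsilon\le1/2$, and it achieves operator-norm error at most $\sqrt\epsilon$ up to a global phase.*

*Proof.* **Upper bound.** For a unitary $W$ on $\mathcal H_k$, put

$$\Phi(W)=\|W-I\|_F^2=2d-2\,\mathrm{Re}\,\mathrm{Tr}\,W,\qquad \eta=\|W-I\|.$$

Choose an eigenvector of $W$ whose eigenvalue $\omega$ has $|\omega-1|=\eta$. By Corollary 8, a circuit $V$ with $O(d/\ln d)$ parameters prepares a state $\chi=V|z_{\rm in}\rangle$ with fidelity at least $7/8$ to this eigenvector.

Let $\zeta=\langle\chi|W|\chi\rangle$. Every eigenvalue of $W$ is within $2\eta$ of $\omega$, so $|\zeta-\omega|\le\eta/4\le1/2$. Writing $\zeta=|\zeta|e^{i\phi}$, we obtain

$$|\zeta|\ge\tfrac12,\qquad |e^{i\phi}-\omega|\le2|\zeta-\omega|\le\tfrac\eta2,\qquad |e^{i\phi}-1|\ge\tfrac\eta2.$$

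The operator

$$G=e^{-i\phi|\chi\rangle\langle\chi|}=Ve^{-i\phi|z_{\rm in}\rangle\langle z_{\rm in}|}V^\dagger$$

takes $O(d/\ln d)$ parameters, by Lemma 2(b) and (5). Since $\mathrm{Tr}(GW)=\mathrm{Tr}\,W+|\zeta|-\zeta$,

$$\Phi(W)-\Phi(GW)=|\zeta|\,|e^{i\phi}-1|^2\ge\frac{\eta^2}8\ge\frac{\Phi(W)}{8d}. \tag{6}$$

Start with $W=\hat U$, for which $\Phi\le4d$, and replace $W$ by $GW$ until $\eta^2\le\epsilon$. If the process lasts $\lceil8d\ln(4/\epsilon)\rceil$ steps, then (6) gives $\Phi\le\epsilon d$. Each further step lowers $\Phi$ by more than $\epsilon/8$, so there are at most $8d$ further steps.

After $J=O(d\ln(1/\epsilon))$ steps we have $\|G_J\cdots G_1\hat U-I\|\le\sqrt\epsilon$. The circuit $(G_J\cdots G_1)^\dagger$ has the claimed size and error. Its loss is at most $1-(1-\epsilon/2)^2\le\epsilon$.

**Lower bound.** Suppose that $P$ parameters give loss at most $\epsilon$ for every target. We may assume $P\le d^2$, since $\ln(1/\epsilon)\le\ln d$. The loss is $2\pi$-periodic and 2-Lipschitz in each angle. Hence a grid of at most $(64P/\epsilon)^P$ parameter vectors gives loss at most $1.1\epsilon$ for every target.

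Fix a grid unitary with columns $u_j$, and let $\hat u_j$ be the columns of a Haar-random target. If the loss is at most $1.1\epsilon$, the Cauchy–Schwarz inequality gives

$$\frac1d\sum_j\big(1-|\langle\hat u_j|u_j\rangle|^2\big)\le1.1\epsilon.$$

At least $s=\lceil d/4\rceil$ columns then have infidelity at most $1.5\epsilon$, and $1.5\epsilon\le\epsilon^{2/5}$.

Given the earlier columns, $\hat u_j$ is uniform on the unit sphere of a complex space of dimension $d-j+1$. The conditional probability that its infidelity is at most $\epsilon^{2/5}$ is therefore at most $\epsilon^{2(d-j)/5}$. For any $s$ indices, the numbers $d-j$ sum to at least $s(s-1)/2$. A union bound over grid points and sets of columns yields

$$1\le(64P/\epsilon)^P\,2^d\,\epsilon^{s(s-1)/5}.$$

Since $P/\epsilon\le d^3$,

$$P\ln(64d^3)\ge\frac{s(s-1)}5\ln\frac1\epsilon-d\ln2.$$

This proves the claim for large $d$. For bounded $d$, it follows from $P\ge1$. ∎

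## V. Applications

### A. Ground-State Energies

Let $H$ be a Hamiltonian on $\mathcal H_k$ whose spectrum has width $\Delta$. A state with infidelity $\epsilon$ to a ground state has energy error at most $\epsilon\Delta$. By Corollary 8, any tolerance $0<\gamma\le\Delta/2$ is attainable with

$$P=O\Big(\frac{d\ln(\Delta/\gamma)}{\ln d}\Big).$$

Molecular and Fermi–Hubbard Hamiltonians with polynomially bounded coefficients have $\Delta=n^{O(1)}$. At fixed filling and fixed tolerance, this gives $P=O(d\ln n/n)$. The number of parameters needed to represent a chemically accurate state is thus sublinear in $d$. The bound uses no structure of $H$, and particular Hamiltonians may need far fewer parameters.

### B. Circuits Without Symmetry

The same construction removes the ancillas from the gate count of [15], provided that continuous gates are allowed.

**Corollary 10.** *For $0<\epsilon\le1/2$, every $n$-qubit state can be prepared to infidelity $\epsilon$ by two-qubit gates on a line of $n$ qubits, with depth $O(2^n\ln(1/\epsilon)/n^2)$ and size $O(2^n\ln(1/\epsilon)/n)$.*

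*Proof.* We may assume $n\ge36$. Use the registers for $k=\lfloor n/2\rfloor$ and $\nu=\nu_{\max}=\Theta(n)$, and repeat the proof of Lemma 7 on the full Hilbert space with two changes.

First, take $R$ to be a random product of bit flips. It sends each string into $\mathcal B$ with probability $|\mathcal B|/2^n$. Second, implement the two-level rotations on the full space with $n^{O(1)}$ gates and no ancillas [23]. Including routing, their depth is $O(n8^\nu)$.

The internal circuit $V$ preserves Hamming weight, so its required properties are unchanged. A step of depth $O(n8^\nu)$ now multiplies the infidelity by at most $1-M/2^{n+2}$, where $M=\Theta(n^38^\nu)$. Taking $\lceil2^{n+2}\ln(1/\epsilon)/M\rceil$ steps proves the depth bound, and the size bound follows. ∎

For comparison, exact preparation without ancillas has worst-case depth $\Theta(2^n/n)$, even with full connectivity [24].

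## VI. Conclusion

We have determined the approximation rates of the nearest-neighbor BS ansatz below its overparameterization threshold. With at least three particles and three holes, a fixed accuracy takes $\Theta(d/\log d)$ parameters for states and $\Theta(d^2/\log d)$ for unitaries. Dimension counting therefore overestimates the cost of approximation by an unbounded factor.

The saving has a price in precision. If each angle is drawn from a fixed set of $2^B$ values, covering all states requires $2^{BP}\epsilon^{d-1}\ge1$, so the optimal parameter count needs $B=\Omega(\log d)$. Conversely, rounding to $O(\log(P/\epsilon))$ bits changes the loss by at most $\epsilon$. Our constants are too large to explain the small experiments of [1], and we make no claim that gradient descent finds these parameters. The leading constants remain open, as does the question of whether unitaries on two particles admit the same saving.

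## References

[1] G. Yan, K. Pan, R. Wang, M. Ran, H. Chen, and J. Yan, "Universal 2-local symmetry-preserving quantum neural networks for fermionic systems," arXiv:2412.04825.

[2] M. Larocca, N. Ju, D. García-Martín, P. J. Coles, and M. Cerezo, "Theory of overparametrization in quantum neural networks," *Nat. Comput. Sci.*, vol. 3, 2023.

[3] I. D. Kivlichan et al., "Quantum simulation of electronic structure with linear depth and connectivity," *Phys. Rev. Lett.*, vol. 120, 110501, 2018.

[4] M. Reck, A. Zeilinger, H. J. Bernstein, and P. Bertani, "Experimental realization of any discrete unitary operator," *Phys. Rev. Lett.*, vol. 73, 58, 1994.

[5] G. Bai and I. Marvian, "Synthesis of energy-conserving quantum circuits with XY interaction," arXiv:2309.11051.

[6] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. Syst. Sci.*, vol. 38, 1989.

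[7] I. Marvian, "Restrictions on realizable unitary operations imposed by symmetry and locality," *Nat. Phys.*, vol. 18, 2022.

[8] L. Monbroussou et al., "Trainability and expressivity of Hamming-weight preserving quantum circuits for machine learning," *Quantum*, vol. 9, 1745, 2025.

[9] R. M. S. Farias et al., "Quantum encoder for fixed-Hamming-weight subspaces," *Phys. Rev. Applied*, vol. 23, 044014, 2025.

[10] J. Luo and L. Li, "Optimal circuit size for fixed-Hamming-weight quantum states preparation," arXiv:2508.17197.

[11] Y. Li, G. Tian, X. He, and X. Sun, "Preparation of Hamming-weight-preserving quantum states with log-depth quantum circuits," arXiv:2508.14470.

[12] A. Stergiou and N. P. D. Sawaya, "Universality of quantum gates in particle and symmetry constrained subspaces," arXiv:2605.00979.

[13] L. Funcke et al., "Best-approximation error for parametric quantum circuits," arXiv:2107.07378.

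[14] E. Knill, "Approximation by quantum circuits," arXiv:quant-ph/9508006.

[15] G. Rosenthal, "Efficient quantum state synthesis with one query," arXiv:2306.01723.

[16] S. Irani, A. Natarajan, C. Nirkhe, S. Rao, and H. Yuen, "Quantum search-to-decision reductions and the state synthesis problem," in *Proc. CCC*, 2022.

[17] S. G. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[18] Y. Nakata, M. Koashi, and M. Murao, "Generating a state t-design by diagonal quantum circuits," *New J. Phys.*, vol. 16, 053043, 2014.

[19] B. Lindström, "On a combinatorial problem in number theory," *Canad. Math. Bull.*, vol. 8, 1965.

[20] D. G. Cantor and W. H. Mills, "Determination of a subset from certain combinatorial properties," *Canad. J. Math.*, vol. 18, 1966.

[21] N. H. Bshouty, "Optimal algorithms for the coin weighing problem with a spring scale," in *Proc. COLT*, 2009.

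[22] C. Schön, E. Solano, F. Verstraete, J. I. Cirac, and M. M. Wolf, "Sequential generation of entangled multiqubit states," *Phys. Rev. Lett.*, vol. 95, 110503, 2005.

[23] A. Barenco et al., "Elementary gates for quantum computation," *Phys. Rev. A*, vol. 52, 3457, 1995.

[24] X. Sun, G. Tian, S. Yang, P. Yuan, and S. Zhang, "Asymptotically optimal circuit depth for quantum state preparation and general unitary synthesis," *IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst.*, vol. 42, 2023.
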